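# EXACT LINEAR PROGRAMS FOR CAPACITY DESIGN ON OUTERPLANAR NETWORKS OF RINGS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the choice of link capacities in an outerplanar network. Each link has an explicit menu of capacities with arbitrary prices. All traffic requirements must be routed simultaneously, with either fractional or integer demand splitting. Let $N$ be the total number of menu entries and $\beta$ the largest number of links in a minimal cut. We construct a linear program of size $N^{2^{O(\beta)}}$ that projects onto the convex hull of the feasible designs. For bounded $\beta$ this gives a polynomial-time algorithm, however many rings the network contains. The double exponential is unavoidable: some instances need linear programs of size $N^{2^{\Omega(\beta)}}$, and the Exponential Time Hypothesis excludes running time $f(\beta)N^{2^{o(\beta)}}$. Finally, a minor-closed class of outerplanar networks has polynomial-size formulations if and only if it excludes a fan. The design problem is polynomially solvable in that case and strongly NP-hard otherwise.

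**Keywords:** Network flow, network design, integer programming, extended formulation, ring loading problem

## 1. Introduction

Optical transport networks are commonly assembled from rings, because a ring stays connected when one link is cut. A ring seldom stands alone. A backbone ring serves regional rings, these serve access rings, and neighboring rings meet in two nodes so that the junction is protected as well. When capacity is leased link by link, it comes in discrete sizes whose prices need not follow any pattern.

The basic optimization problem on one ring is the ring loading problem, which asks for the least common link capacity that carries the traffic. For integer demand splitting, polynomial algorithms were given by Vachani et al. [20], Myung [15] and Wang [21]. Park, Lee and Park [17] asked whether this tractability is reflected in a linear program of polynomial size. They showed that parity cuts on pairs of links determine the optimal value, and a compact polyhedral description followed in [12]. These formulations concern one ring and one capacity variable.

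We ask the same question for the *Capacity Design Problem* (CDP) on networks of rings. An instance consists of a connected simple outerplanar graph, integer traffic requirements between node pairs, and a menu of *options* for every link. An option has a nonnegative integer capacity and a rational price. A *design* selects one option per link. It is *feasible* if all requirements can be routed simultaneously within the selected capacities. We treat both fractional and integer splitting. The task is to find a cheapest feasible design.

Let $N$ be the total number of options, and let $P\subseteq\mathbb R^N$ be the convex hull of the incidence vectors of the feasible designs. A *formulation* is a polyhedron that maps linearly onto $P$. Its *size* is its number of inequalities.

Few exact results are available for such problems. For capacity installed in equal modules, Magnanti, Mirchandani and Vachani [13] described the convex hull for three nodes. Bienstock and Günlük [3] developed facets and a cutting-plane method for general networks. Shepherd and Zhang [19] treated linear routing costs on a ring. For concave or subadditive costs on general networks, Gholami and Hajiaghayi [9] give a logarithmic approximation. We know of no published polynomial algorithm or polynomial-size formulation for CDP on a backbone ring with attached access rings.

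The governing parameter turns out to be the largest size $\beta$ of a *bond*, that is, of an inclusion-minimal cut. Carr et al. [4] used this parameter in approximation ratios for a different model, in which requirements need not be routed simultaneously. A single ring has $\beta=2$. A backbone with any number of access rings, each sharing a different link with it, has $\beta\le4$. An outerplanar hierarchy with $d$ such levels has $\beta\le2d$. Large bonds occur in *fans*, which consist of a path and a hub adjacent to all its nodes.

Section 2 analyzes the cut condition. Section 3 constructs a formulation of size $N^{2^{O(\beta)}}$ (Theorem 1). Section 4 shows that this bound is optimal up to the constant in the top exponent (Theorem 2), and determines which minor-closed classes of outerplanar networks are tractable (Theorem 3). The lower bounds on formulations need no complexity assumption. Section 5 states the algorithm and derives an approximation scheme for tariffs that are not listed explicitly.

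## 2. Analysis of the Cut Condition

A commodity enters and leaves each block of the network at fixed nodes. Hence the set of feasible designs is the Cartesian product of the corresponding sets for the blocks. A bond of a block is a bond of the network. Until Theorem 1 we may therefore assume that the network is 2-connected. It then consists of a Hamiltonian cycle of *outer links* together with noncrossing chords. We use the following notation.

- $T$: the tree with a node for each bounded face and a leaf for each outer link. A chord joins its two faces, and an outer link joins its leaf to its face. Thus the links are the edges of $T$.
- $\delta(e,f)$: the set of links on the path of $T$ between distinct leaves $e$ and $f$.
- $D(e,f)$: the total requirement between the two paths obtained by deleting $e$ and $f$ from the outer cycle. We put $D(e,e)=0$.
- $y_g$: the capacity selected on link $g$.
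- $s(e,f)=\sum_{g\in\delta(e,f)}y_g-D(e,f)$: the *slack* of $\delta(e,f)$.

By planar duality the sets $\delta(e,f)$ are exactly the bonds, so $\beta$ is the diameter of $T$. The cut condition need only be checked on bonds [18], and so it reads

$$s(e,f)\ge0\quad\text{for all distinct outer links }e,f. \tag{1}$$

We use the theorem of Okamura and Seymour [16]. It applies to a planar network with all terminals on the outer face and with nonnegative integer capacities and requirements. Suppose that at each node the incident capacities and requirements have an even sum. Then the cut condition implies that an integer routing exists.

Let $\ell^0$ be the load vector of an arbitrary integer routing, ignoring capacities. Let $\xi$ assign a bit to each node of $T$, with $\xi=0$ on the leaves. For an edge $g=vw$ of $T$, let $y^\xi_g$ be the largest integer not exceeding $y_g$ that is congruent to $\ell^0_g+\xi_v+\xi_w$ modulo 2. For one ring, this gives the two parity classes that underlie the cuts of [17].

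**Proposition 1** *A design is feasible with fractional splitting if and only if $y$ satisfies (1). It is feasible with integer splitting if and only if some $y^\xi$ is nonnegative and satisfies (1).*

**Proof.** The first statement follows by applying [16] to the doubled data.

Let $\ell\le y$ be the load vector of an integer routing. At every node, both $\ell$ and $\ell^0$ have the parity of the requirement ending there. So $\ell-\ell^0$ is, modulo 2, a sum of face boundaries. Let $\xi$ indicate these faces. Then $0\le\ell\le y^\xi$, and $y^\xi$ satisfies (1). Conversely, every $y^\xi$ meets the parity hypothesis of [16]. □

Let $e_1,e_2,e_3,e_4$ be outer links in cyclic order, where cyclic neighbors may coincide. Then

$$D(e_1,e_3)+D(e_2,e_4)\ge D(e_1,e_4)+D(e_2,e_3). \tag{2}$$

Indeed, let $X_i$ be the possibly empty set of nodes between $e_i$ and $e_{i+1}$. Then (2) is submodularity of the demand cut function on $X_1\cup X_2$ and $X_2\cup X_3$. It is known as Kalmanson's condition [11]. For arbitrary numbers $h(e)$, put $\sigma(e,f)=h(e)+h(f)-D(e,f)$. Then (2) becomes

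$$\sigma(e_1,e_3)+\sigma(e_2,e_4)\le\sigma(e_1,e_4)+\sigma(e_2,e_3). \tag{3}$$

Number the outer links along the cycle. Let $I$ be an interval of them, let $W\subseteq I$ with $|W|\ge2$, and let $h\ge0$ on $W$.

**Definition 1** A pair $a<b$ in $W$ is an *anchor* if $\sigma(a,b)\ge0$ and

$$\sigma(a,e)\ge\sigma(a,b),\qquad\sigma(b,e)\ge\sigma(a,b)\qquad\text{for all }e\in W\setminus\{a,b\}. \tag{4}$$

Its *rows* are the members of $W$ from $a$ to $b$. Its *columns* are the members from $b$ to the last one, followed by those from the first one to $a$. Both $a$ and $b$ count as rows and as columns.

Anchors play the role of the farthest pair in the clique algorithm of Clark, Colbourn and Johnson [6] for unit disk graphs.

**Proposition 2** *i) $\sigma\ge0$ on $W\times W$ if and only if, for some anchor, $\sigma$ is nonnegative on every pair of a row and a column.*

*ii) For every anchor and every outer link $f\notin I$, the maximum of $D(e,f)-h(e)$ over $e\in W$ is attained at a row.*

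**Proof.** i) If $\sigma\ge0$, a pair of distinct links minimizing $\sigma$ is an anchor. Conversely, let $e<f$ be rows other than $a,b$. By (3) and (4),

$$\sigma(e,f)\ge\sigma(a,f)+\sigma(e,b)-\sigma(a,b)\ge0.$$

Two columns are treated in the same way, and $\sigma(e,e)=2h(e)\ge0$.

ii) Let $e<a$. Applying (2) to $e,a,b,f$, and then (4), gives

$$D(e,f)-h(e)\le D(a,f)-h(a)-\bigl(\sigma(e,b)-\sigma(a,b)\bigr)\le D(a,f)-h(a).$$

The case $e>b$ is symmetric. □

Fix an anchor with $p$ rows and $t$ columns, and write $\sigma(i,j)$ for the entry in row $i$ and column $j$. By (3) this is a Monge matrix. The familiar monotonicity of its column minima [1] gives a local certificate of nonnegativity.

**Proposition 3** *The matrix is nonnegative if and only if there are rows $1=i_0\le i_1\le\dots\le i_t\le i_{t+1}=p$ such that*

$$0\le\sigma(i_j,j)\le\sigma(i,j)\quad\text{whenever }1\le j\le t\text{ and }i_{j-1}\le i\le i_{j+1}. \tag{5}$$

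**Proof.** See Appendix. □

## 3. An Exact Linear Program

The natural dynamic program on $T$ does not work. What a subnetwork requires of the rest of the network is a whole function of the outside link $f$, and there can be exponentially many such functions. Instead, we let each subnetwork reveal this function piece by piece while its own design is being chosen.

Root $T$ at a face. For a node $v$, let $T_v$ be its subtree and $L_v$ the set of leaves of $T$ in $T_v$. Start the numbering of the outer links at a node of the root face, so that every $L_v$ is an interval. For $e\in L_v$, let $h_v(e)$ be the total capacity on the path of $T$ from $e$ to $v$. Similar path sums are used in [2] to reduce a face to a ring.

We work with acyclic digraphs having a source and a sink, and call a source–sink path a *run*. An arc is unlabeled, or carries one option, or carries one *report* $(e,h)$ consisting of an outer link and a number.

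**Definition 2** Such a digraph is a *scanner* for $v$ if the following hold.

- (S1) Each run contains exactly one option for each link of $T_v$, and no other option. The selections that arise are exactly those with $s(e,f)\ge0$ for all distinct $e,f\in L_v$.
- (S2) Each run contains at least one report. Its reports have the form $(e,h_v(e))$ with $e\in L_v$, and appear in strictly increasing order of $e$.
- (S3) For each run and each outer link $f\notin L_v$, the maximum of $D(e,f)-h_v(e)$ over $e\in L_v$ is attained at a reported link.

For a leaf $e$, a single arc reporting $(e,0)$ is a scanner.

**Proposition 4** *Suppose that each child of a face $v$ has a scanner with at most $\mu$ arcs. Then a scanner for $v$ with $(N\mu)^{O(1)}$ arcs can be constructed from them in polynomial time. The constant in the exponent is absolute.*

**Proof.** *Step 1: joining the children.* For a child $c$ and an option of the link $vc$, take a copy of the scanner for $c$. Add the capacity of the option to every reported number, and prefix an arc carrying the option. Put the copies for $c$ in parallel. Then put the children in series, in their order. The resulting digraph $\Pi$ has $M\le N(\mu+1)$ arcs.

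Fix a run of $\Pi$ and let $W$ be its set of reported links. Since the network is simple, $v$ has at least two children, so $|W|\ge2$. Define $\sigma$ from $h=h_v$. We claim that the selection of the run has $s\ge0$ on all pairs in $L_v$ if and only if $\sigma\ge0$ on $W\times W$.

Necessity holds because capacities are nonnegative, so that $\sigma(e,f)\ge s(e,f)$ for $e\ne f$ and $\sigma(e,e)\ge0$. For sufficiency, pairs below one child are covered by (S1). If $e$ and $f$ lie below different children, then $s(e,f)=\sigma(e,f)$. By (S3) we can replace first $e$, and then $f$, by a reported link of the same child without increasing $\sigma$. This proves the claim.

*Step 2: testing $\sigma\ge0$.* We describe a nondeterministic procedure that moves two tokens along the arcs of $\Pi$. Note that $\sigma$ can be computed for any two report arcs from their labels.

The procedure guesses report arcs $\alpha,\alpha'$ whose links satisfy $a<b$ and $\sigma(a,b)\ge0$. The *inner* token must walk from $\alpha$ to $\alpha'$. The *outer* token must walk from $\alpha'$ to the sink, jump once to the source, and walk to $\alpha$. The two walks together form a run of $\Pi$. The inner token meets the rows of that run in order, and the outer token meets its columns in order. Whenever a token enters a report arc other than $\alpha,\alpha'$, the procedure checks (4) for it.

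To check (5), the walks are interleaved in phases $j=0,\dots,t$. The last column $t$ is recognized as the arc $\alpha$. At the start of phase $j$ the inner token is on row $i_j$, and the phase proceeds as follows.

1. If $j<t$, move the outer token to column $j+1$ (for $j=0$ it is already there), and guess the report arc of row $i_{j+1}$. If $j=t$, that arc is $\alpha'$.
2. Walk the inner token to this arc, possibly in zero steps. For each row that it occupies, including the first and the last, check (5) for columns $j$ and $j+1$, as far as they exist.

An execution succeeds if both walks are completed and all checks pass. Column $j$ is tested against the rows from $i_{j-1}$ to $i_{j+1}$. By Propositions 2 i) and 3, the runs of $\Pi$ traced by successful executions are therefore exactly those with $\sigma\ge0$ on $W\times W$.

*Step 3: the new scanner.* A configuration of the procedure consists of a bounded number of control bits and at most eight arcs of $\Pi$. These are $\alpha$ and $\alpha'$, the two token positions, columns $j$ and $j+1$, and rows $i_j$ and $i_{j+1}$. So there are $O(M^8)$ configurations.

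Form the digraph of configurations and moves, with a source for the start and a sink for success. It is acyclic, because the tokens only advance, apart from the single jump, and only boundedly many moves occur between advances. A move inherits any option on the arc that a token enters. It inherits a report only from the inner token, beginning with the report of $\alpha$.

The claim of Step 1 gives (S1). The reports are the rows in order, which gives (S2). For $f\notin L_v$, property (S3) of the children shows that the maximum of $D(e,f)-h_v(e)$ is attained in $W$. By Proposition 2 ii) it is attained at a row. This gives (S3). □

**Theorem 1** *Consider CDP on an outerplanar network, with fractional or integer splitting. There is an acyclic digraph with $N^{2^{O(\beta)}}$ arcs whose runs contain one option per link and yield exactly the feasible designs. Hence $P$ has a formulation of size $N^{2^{O(\beta)}}$. This formulation, and an optimal design if one exists, can be computed in time $N^{2^{O(\beta)}}$ times a polynomial in the input length.*

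**Proof.** Consider first a 2-connected block with fractional splitting. Apply Proposition 4 from the leaves upward. The scanner sizes at successive heights satisfy $\mu_0=1$ and $\mu_{d+1}\le(N\mu_d)^{O(1)}$, and the height of $T$ is at most $\beta$. So the scanner for the root has $N^{2^{O(\beta)}}$ arcs. By (S1) and Proposition 1, it yields exactly the feasible designs.

For integer splitting, build two scanners for each face $v$, one for each value of $\xi_v$. In Step 1, branch on $\xi_c$ as well as on the option of $vc$, keeping $\xi_c=0$ for a leaf. Round the capacity down to the parity prescribed by $\xi_v$ and $\xi_c$, and omit the branch if the result is negative. A run now fixes the options and bits in $T_v$, and the proof of Proposition 4 applies with $y^\xi$ in place of $y$. Put the two root scanners in parallel and use Proposition 1.

For a bridge, take parallel arcs carrying its sufficiently large options. Put the digraphs of all blocks in series.

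Now let $\varphi$ range over the nonnegative unit flows from the source to the sink, and put

$$z_o=\sum_{\alpha\text{ carrying }o}\varphi_\alpha\qquad\text{for every option }o. \tag{6}$$

Every such flow is a convex combination of runs, so (6) maps the flow polytope onto $P$. This last step is the standard passage from a dynamic program to a linear program [14]. With prices as arc lengths, a shortest run gives an optimal design. □

## 4. Optimality of the Construction

The exponent in Theorem 1 is multiplied by a constant at every level of rings. We show that this growth is inherent in the problem.

Let $X$ be a set of $m$ values, and let $\nu\ge3$. Each $x\in X^\nu$ defines a 0-1 vector that indicates the value of the pair $(x_i,x_j)$ for all $i<j$. Let $Q(\nu,m)$ be the convex hull of these vectors.

**Definition 3** Suppose that some bonds of an instance are *designated*. A design is *tight* if it satisfies (1) and all designated bonds have slack zero. The instance *encodes* $Q(\nu,m)$ if there is a map from the tight designs onto $X^\nu$ under which each pair $(x_i,x_j)$ is determined by the option on one specified link.

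**Proposition 5** *Let an instance encode $Q(\nu,m)$, and double its capacities and requirements. Then the following hold for both kinds of splitting.*

*i) If $m=2^l$, every formulation has size at least $1.5^{\nu l}$.*

*ii) Let each value of each pair $(x_i,x_j)$ have cost 0 or 1. Minimizing the total cost over $X^\nu$ reduces to CDP on this instance, with integer prices polynomially bounded in $\nu$, $N$ and the capacities.*

**Proof.** After doubling, the two kinds of feasibility coincide by [16].

i) The tight designs span a face of $P$, and this face maps linearly onto $Q(\nu,m)$. Write each $x_i$ with $l$ bits. The product of any two of the $\nu l$ bits is a function of one pair $(x_i,x_j)$. So $Q(\nu,m)$ maps onto the correlation polytope $\operatorname{conv}\{uu^{T}:u\in\{0,1\}^{\nu l}\}$. That polytope has no formulation of size below $1.5^{\nu l}$, by the sharpening in [10] of the theorem of Fiorini et al. [8].

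ii) Charge each option the costs of the pairs that its link is specified to determine. Add $\nu^2$ times its capacity for every designated bond containing the link. The price of a feasible design is then a constant, plus $\nu^2$ times the total designated slack, plus a term in $[0,\nu^2)$. Slacks are nonnegative integers, so an optimal design is tight. For a tight design the last term is the cost of $x$. □

We now build networks in which designated bonds act as wires. Each link has a finite set of integer *deviations*, which will later be added to a base capacity.

**Definition 4** A *gadget* has a left and a right terminal, a *top link* joining them, and an ordered list of *ports*. A single link is a gadget, and is its own top link and only port.

Gadgets $\Gamma_1,\dots,\Gamma_q$, with $q\ge2$, are *joined with $t$ closings* as follows. Put them in series, and add a new top link between the two extreme terminals. Let $e_1,\dots,e_p$ be their ports in order. We require that the first $t$ belong to $\Gamma_1$ and the last $t$ to $\Gamma_q$. Designate the bonds $\delta(e_i,e_{p-t+i})$ for $1\le i\le t$. The ports of the new gadget are $e_{t+1},\dots,e_{p-t}$.

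The *height* of a gadget is the nesting depth of its joins. A gadget of height $d$ is a simple outerplanar network with $\beta\le2d+2$.

A choice of deviations is *balanced* if it sums to zero on every designated bond. The *value* of a port is the sum of the deviations on the path of $T$ from the port to the top link, both included. The *relation* of a gadget is the set of vectors of port values over all balanced choices.

Unless stated otherwise, a new top link has only the deviation 0. Joining gadgets with relations $R_1,\dots,R_q$ with $t$ closings then gives the relation

$$\{u:\ (w,u,-w)\in R_1\times\dots\times R_q\text{ for some }w\in\mathbb Z^t\}. \tag{7}$$

**Proposition 6** *Let $m$ be even and $X=\{\pm1,\pm3,\dots,\pm(m-1)\}$. One can construct in polynomial time a gadget without ports that has height $O(\log\nu)$ and $\nu^{O(1)}$ links. Each link has at most $m^2$ deviations, of absolute value $O(m^3)$. The balanced choices map onto $X^\nu$ so that each pair $(x_i,x_j)$ is determined by the deviation of one specified link.*

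**Proof.** *Copying.* We first construct gadgets $C_t$ with relation $\{(u,-u):u\in X^t\}$.

Join two links of deviation 0 without closings, and give the new top link the deviation set $X$. The relation is $\{(x,x):x\in X\}$. Two such gadgets joined with one closing form $C_1$.

Join $C_t,C_{t'},C_t$ with $t$ closings. By (7) this gives a gadget $B_{t,t'}$ with relation

$$\{(u,v,-v,-u):u\in X^t,\ v\in X^{t'}\}.$$

Joining $B_{t,t'}$ and $B_{t',t}$ with $t+t'$ closings leaves the vectors $(-v,-u,v,u)$. This is $C_{t+t'}$. So two levels of joins double the number of values carried. By repeated halving, $C_t$ has height $O(\log 2t)$ and $(2t)^{O(1)}$ links.

*Moving ports.* Suppose that a gadget has all its port values in $X$. Joining it to $C_t$ with $t$ closings transforms $(u,w)$ into $(w,u)$, where $u$ has length $t$. Joining it to $B_{t',t}$ with $t+t'$ closings transforms $(u,v,w)$ into $(w,v,u)$, where $u,v$ have lengths $t,t'$. Thus at most three joins exchange two adjacent blocks of ports:

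$$(a,u,v,b)\to(u,v,b,a)\to(b,a,v,u)\to(a,v,u,b).$$

In particular, three joins suffice to move one port to any position.

*Recording a pair.* Enumerate the vectors $(x,x',-x,-x')$, with $x,x'\in X$, as $a^1,\dots,a^{m^2}$. Take four links, the $i$th with deviations $a^c_i-2mc$ for $1\le c\le m^2$. Join them without closings, under a top link with deviations $2mc$ for $1\le c\le m^2$.

If the top link selects $c$ and the $i$th link selects $c'$, port $i$ has value $a_i^{c'}+2m(c-c')$. This lies in $X$ exactly when $c=c'$. Joining the gadget to $C_4$ with four closings forces all four values into $X$. The result has relation $\{a^1,\dots,a^{m^2}\}$, and the deviation of one link determines $(x,x')$.

*Assembly.* Call a gadget with relation $\{(u,-u):u\in X^\nu\}$ a *layer*. For $i<j$, join a recording gadget to $C_{\nu-2}$ without closings, and move its four ports into place. This gives a layer of height $O(\log\nu)$ in which one link determines $(u_i,u_j)$.

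Joining two layers with $\nu$ closings makes their vectors $u$ equal and leaves the ports $(-u,u)$. Since $X=-X$, the result is again a layer. It records every pair recorded by either constituent. Combine all $\binom\nu2$ layers along a balanced binary tree. Finally, join the result to $C_\nu$ with $2\nu$ closings. This removes all ports and excludes no vector $u$. The height is $O(\log\nu)$ and the number of links is $\nu^{O(1)}$. □

It remains to supply traffic for which only the designated bonds matter.

**Proposition 7** *For a gadget without ports, one can compute in polynomial time integer requirements and positive integer base capacities such that every designated bond has slack 0 and every other bond has slack at least 1. These numbers are polynomially bounded in the number of links.*

**Proof.** See Appendix. □

**Theorem 2** *The following hold for CDP on outerplanar networks with either kind of splitting, even if all data are integers bounded by a polynomial in $N$.*

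*i) There is a constant $c>0$ with the following property. For every sufficiently large $b$, there are instances with $\beta\le b$ and arbitrarily large $N$ for which every formulation has size at least $N^{2^{cb}}$.*

*ii) Unless the Exponential Time Hypothesis fails, no algorithm runs in time $f(\beta)N^{2^{o(\beta)}}$ for a computable function $f$.*

**Proof.** Apply Proposition 7 to the gadget of Proposition 6. Let $\Lambda$ be the sum, over all links, of the largest absolute deviation. Multiply the requirements and base capacities by $\Lambda$. The menu of a link consists of its scaled base capacity plus each of its deviations.

All these capacities are nonnegative, and no design violates an undesignated bond. The tight designs are therefore exactly the balanced choices. So the instance encodes $Q(\nu,m)$, with

$$\beta=O(\log\nu),\qquad m^2\le N\le\nu^{O(1)}m^2,$$

and its data are polynomial in $N$.

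i) Given $b$, choose $\nu=2^{\Omega(b)}$ so that $\beta\le b$. For $m=2^l$ with $l$ large we have $N\le8^l$. Proposition 5 i) gives the lower bound $1.5^{\nu l}\ge N^{\nu/6}$.

ii) Identify $X$ with the vertex set of a given graph, adding an isolated vertex if necessary. Let a pair of values cost 0 if they are adjacent and 1 otherwise. The minimum cost is zero exactly when the graph has a clique on $\nu$ vertices. By Proposition 5 ii), the supposed algorithm would decide this in time $f'(\nu)m^{o(\nu)}$ for a computable $f'$. The Exponential Time Hypothesis excludes this [5]. □

Theorem 2 uses networks that branch. To classify minor-closed classes, we need hardness for the simplest networks with large bonds.

**Proposition 8** *One can construct in polynomial time an instance on a fan with $O(\nu^2)$ nodes that encodes $Q(\nu,2)$. Its number of options, its capacities and its requirements are polynomial in $\nu$.*

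**Proof.** See Appendix. □

**Theorem 3** *Let $\mathcal G$ be a minor-closed class of outerplanar graphs, and fix either kind of splitting.*

*i) If $\mathcal G$ excludes some fan, then CDP on $\mathcal G$ is solvable in polynomial time and has formulations of polynomial size.*

*ii) Otherwise CDP on $\mathcal G$ is strongly NP-hard. Moreover, for infinitely many $n$ there are instances with $n$ nodes and $n^{O(1)}$ options that need formulations of size $2^{\Omega(\sqrt n)}$.*

**Proof.** i) A bond with $\beta\ge2$ links joins two paths of the outer cycle of a block. Since the graph is simple, one of these paths contains at least $\sqrt\beta$ ends of the links. Contracting the other path yields a fan minor with at least $\sqrt\beta$ spokes. So $\beta$ is bounded on $\mathcal G$, and Theorem 1 applies.

ii) Combine Propositions 8 and 5. For NP-hardness, take a graph on $\{1,\dots,\nu\}$ and charge 1 for each edge $ij$ with $x_i=x_j$. This is the unweighted maximum cut problem. □

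## 5. Concluding Remarks

On outerplanar networks with explicit menus, the worst-case size of an exact linear program for capacity design is $N^{2^{\Theta(\beta)}}$. Integer demand splitting does not change this order. The proof of Theorem 1 gives the following algorithm.

**Algorithm A:**

**Step 1:** Split the network into blocks. Compute $T$ and $D$ for each 2-connected block.

**Step 2:** Build the scanners from the leaves upward, with one parity bit per face if splitting must be integer. Put the digraphs of the blocks in series.

**Step 3:** If there is no run, the instance is infeasible. Otherwise return the options on a cheapest run.

For bounded $\beta$, Algorithm A also gives a fully polynomial approximation scheme when menus are not listed. Suppose that each link has a nonnegative nondecreasing tariff $F$ on $\{0,\dots,U\}$, where $U$ is written in binary and $F$ can be evaluated in polynomial time. This covers fixed charges, concave tariffs, and module prices combined with a cost per unit.

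Put $U$ on the menu. After adding a capacity $u$, add the largest $u'$ with $F(u')<F(u)/(1+\varepsilon)$, if there is one. Binary search finds it. The menu has size polynomial in the input length and $1/\varepsilon$. Rounding any capacity up to the menu preserves feasibility and raises its price by a factor of at most $1+\varepsilon$.

We have not tried to minimize the constant in Proposition 4, and the algorithm is not meant for direct implementation. The polytope $P$ contains the design variables only. We do not treat costs that depend on the routes of individual commodities, or networks that are not outerplanar.

## Appendix

**Proof of Proposition 3.** Rows $i<i'$ and columns $j<j'$ occur in the cyclic order $i,i',j,j'$. By (3), the difference $\sigma(i',j)-\sigma(i,j)$ is therefore nonincreasing in $j$. Hence the first row $i_j$ that minimizes column $j$ is nondecreasing in $j$. If the matrix is nonnegative, these rows satisfy (5).

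Conversely, assume (5) and fix a column $j$. For $j\le l\le t$ and $i_l\le i\le i_{l+1}$,

$$\sigma(i,j)-\sigma(i_l,j)\ge\sigma(i,l)-\sigma(i_l,l)\ge0.$$

Chaining these inequalities gives $\sigma(i,j)\ge\sigma(i_j,j)$ for all $i\ge i_j$. For $1\le l\le j$ and $i_{l-1}\le i\le i_l$,

$$\sigma(i_l,j)-\sigma(i,j)\le\sigma(i_l,l)-\sigma(i,l)\le0.$$

This gives the same conclusion for $i\le i_j$. So the minimum of column $j$ is $\sigma(i_j,j)\ge0$. □

**Proof of Proposition 7.** Call a path *clean* if it uses at most one link of each designated bond. Suppose that we add one unit of capacity along a path and one unit of requirement between its ends. No slack decreases. If the path is clean, the designated slacks do not change. If it crosses a bond at least twice, the slack of that bond increases.

Start from zero data and do this for every single link, so that all capacities are positive. Add one spare unit to the top link of the whole gadget, which lies in no designated bond. The other outer links form a path, which we order from left to right. It now suffices to find, for each undesignated pair $e<f$ of them, a clean path that crosses $\delta(e,f)$ at least twice.

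Each of these outer links belongs to exactly one designated bond, which we call *its* bond. Consider a gadget $\Gamma$ that occurs in the construction. A designated bond meeting $\Gamma$ is of one of two kinds.

- It was designated inside $\Gamma$. Then it lies within $\Gamma$ and avoids the top link of $\Gamma$.
- It is the bond of exactly one port $e$ of $\Gamma$. Then it contains the top link of $\Gamma$, and separates the nodes of $\Gamma$ left of $e$ from those right of $e$.

*Claim: every node $x$ of $\Gamma$ has clean paths within $\Gamma$ to both terminals.*

This is clear for a single link. Otherwise use the notation of Definition 4, and let $x$ lie in $\Gamma_j$. The *left path* from $x$ follows a clean path to the left terminal of $\Gamma_j$, which exists by induction, and then the top links of $\Gamma_{j-1},\dots,\Gamma_1$. It makes one crossing of the bond of $e_i$ for each $e_i$ left of $x$. It crosses each bond designated inside $\Gamma_j$ at most once, and makes no other designated crossings. The *right path* is defined symmetrically.

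The left path is clean unless both members of a pair $e_i,e_{p-t+i}$ lie left of $x$. In that case all of $e_1,\dots,e_{p-t}$ lie left of $x$. The right path is then clean and crosses no bond of a port of $\Gamma$. Continuing it along the top link of $\Gamma$ gives a clean path to the left terminal. The right terminal is treated symmetrically, and the claim follows.

Now let $e<f$ be undesignated, and let $\Gamma$ be the smallest gadget in the construction that contains both. They lie in different constituents of $\Gamma$. Let $S$ be the set of nodes between $e$ and $f$, which is one side of $\delta(e,f)$.

Start at the left end of $e$ and follow a clean path to the right terminal of its constituent. Continue along the intervening top links, and then along a clean path in the constituent of $f$ to the right end of $f$. This path starts and ends outside $S$ and visits $S$, so it crosses $\delta(e,f)$ at least twice. It is clean unless

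$$e\le e_i<e_{p-t+i}\le f\quad\text{for some }i\le t. \tag{8}$$

If (8) holds, take instead the left path from the right end of $e$, the top link of $\Gamma$, and the reversed right path from the left end of $f$. This path starts and ends in $S$ and leaves $S$ in between. Among the bonds of $e_1,\dots,e_p$, it makes one crossing for each of the following:

- each $e_l\le e$, where $l\le i$ by (8);
- each port of $\Gamma$;
- each $e_l\ge f$, where $l\ge p-t+i$ by (8).

A bond could be repeated only if $e=e_i$ and $f=e_{p-t+i}$. This is impossible, since the pair $e,f$ is undesignated. So the path is clean.

We have used one path per link and at most one per pair of outer links, so all numbers are polynomially bounded. □

**Proof of Proposition 8.** We first encode $\{0,1\}^\nu$ by differences on a grid, in the spirit of grid tiling reductions [7]. Then we wind the grid around a fan.

*The grid.* Put $a_l=2$ for even $l$ and $a_l=4$ for odd $l$. Consider integers $Z(r,c)$ for $0\le r\le2\nu$ and $0\le c\le\nu$, with $Z(0,0)=0$. Wherever the differences are defined, require

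$$\begin{aligned}
V(r,c)&:=Z(r,c)-Z(r-1,c)\in\{0,a_{r+c}\},\\
H(r,c)&:=Z(r,c)-Z(r,c-1)\in\{0,\,1,\,a_{r+c},\,a_{r+c}+1\},\\
H(\nu,c)&\in\{0,\,a_{\nu+c}+1\}.
\end{aligned} \tag{9}$$

Each unit square gives

$$H(r-1,c)+V(r,c)=V(r,c-1)+H(r,c).$$

The numbers $1,a_{r+c-1},a_{r+c}$ are distinct powers of two, so we may compare binary digits. The low digit of $H(r,c)$ depends only on $c$, and we call it $x_c$. The high digits of $H(r,c)$, $V(r,c)$ and $H(r-1,c+1)$ agree, so the high digit of $H(r,c)$ depends only on $r+c$. By the last line of (9), it equals $x_i$ when $r+c=\nu+i$. Thus

$$H(\nu+i-j,\,j)=a_{\nu+i}x_i+x_j, \tag{10}$$

which determines $(x_i,x_j)$. Conversely, every $x\in\{0,1\}^\nu$ arises from the solution

$$Z(r,c)=\sum_{j\le c}x_j+\sum_{i:\ \nu+i\le r+c}a_{\nu+i}x_i. \tag{11}$$

Its values lie in $[0,B]$, where $B=5\nu$.

*The fan.* Put $w=\nu+1$ and $n=(4\nu+1)w-1$. Take a hub and a path $v_0,\dots,v_{n+1}$, and write $e_i=v_iv_{i+1}$. For $1-w\le i\le n$, place a requirement $2B$ between $v_i$ and $v_{i+w}$. In these requirements, an index outside $[1,n]$ denotes the hub.

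The spokes at $v_0$ and $v_{n+1}$ have one option each, with capacity equal to the total requirement. Bonds containing them are never violated. For $1\le i\le n$, the spoke at $v_i$ has capacity $2B+\eta_i$. For $0\le i\le n$, the link $e_i$ has capacity $wB+\theta_i$. The menus are as follows.

- For $c\ge1$, $\eta_{2rw+c}$ ranges over the set allowed for $H(r,c)$ in (9). Every other $\eta_i$ ranges over the integers in $[-B,B]$.
- $\theta_{2rw+c}=0$, and $\theta_{(2r-1)w+c}\in\{0,-a_{r+c}/2\}$ for $r\ge1$.

Put $Y_i=\eta_1+\dots+\eta_i$ and $Y_0=0$. For $0\le i<j\le n$ we have $D(e_i,e_j)=4B\min(j-i,w)$. Hence

$$s(e_i,e_j)=2B\,|j-i-w|+\theta_i+\theta_j+Y_j-Y_i. \tag{12}$$

Designate the bonds with $j-i=w$.

In a tight design, (12) gives

$$Y_i-Y_{i-w}=Y_{i+w}-Y_i=-\theta_i\qquad\text{for }i=(2r-1)w+c.$$

So $Z(r,c)=Y_{2rw+c}$ satisfies (9) and defines a vector $x$. By (10), each pair $(x_i,x_j)$ is determined by the option on one spoke.

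Conversely, given $x$, define $Z$ by (11) and set $Y_{2rw+c}=Z(r,c)$. For $i=(2r-1)w+c$, set $Y_i=(Y_{i-w}+Y_{i+w})/2$ and $\theta_i=-V(r,c)/2$. All $Y_i$ are integers in $[0,B]$, so these values are allowed by the menus. The designated bonds have slack zero. By (12), every other bond $\delta(e_i,e_j)$ has slack at least $2B-4-B\ge0$. So the design is tight and maps to $x$. □
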